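# Exact sampling of Gaussian processes from a sublinear number of kernel entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of an $n\times n$ kernel matrix $L$ must be read to sample from a Gaussian process observed with noise. Let $k$ be the effective dimension. For unit noise, $k=\operatorname{tr}(L(I+L)^{-1})$ is the expected size of the determinantal point process with kernel $L$. We give an algorithm that, for every psd matrix $L$, samples *exactly* from the prior, or from the posterior given typical data, after reading $\tilde O(nk)$ entries and in $\tilde O(nk^2)$ expected time. For arbitrary data we determine the number of entries needed up to logarithmic factors. The lower bound holds even for samplers with constant total variation error, so exactness costs only logarithmic factors in entries. Standard exact samplers read all $n^2$ entries, and we show that diagonal plus low-rank approximations need rank $\Omega(\min\{n,k^2\})$ to reach even a small constant error. A variant of the algorithm produces each further sample to accuracy $\delta$ in $\tilde O(nk\log(1/\delta))$ time.

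## 1 Introduction

Let $L$ be a positive semi-definite (psd) $n\times n$ matrix, and let $D\succeq0$ be a diagonal matrix of noise variances such that $\Sigma\triangleq L+D$ is invertible. The values of a Gaussian process (GP) at $n$ locations form a vector $x\sim N(0,\Sigma)$. Split the locations into a training set $A$ and a test set $B$. Given $x_A=y$, the test values have the distribution

$$
\mathrm{GP}(L,D\mid y)\triangleq N\big(\Sigma_{BA}\Sigma_A^{-1}y,\ \ \Sigma_B-\Sigma_{BA}\Sigma_A^{-1}\Sigma_{AB}\big).
$$

The case $A=\emptyset$ is the prior, and the case $D_B=0$ is the posterior of the noiseless latent function. Drawing from this distribution is the basic step of GP simulation and of Thompson sampling. The standard method evaluates all of $L$ and factors it in $O(n^3)$ time.

Dereziński, Calandriello and Valko [DCV19] showed that the same obstacle can be avoided for determinantal point processes (DPPs). A Nyström approximation and a randomized correction give exact DPP samples in $n\cdot\mathrm{poly}(k)$ time, up to logarithms. Their method relies on the output having only about $k$ elements, so that it fits inside a small intermediate sample. A GP sample has up to $n$ real coordinates, and every entry of $L$ is visible in its covariance. We show that exact sampling from few entries is nevertheless possible, and we find how many are needed. Define

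$$
k\triangleq\max\{1,\operatorname{tr}(L\Sigma^{-1})\},\qquad \rho\triangleq y^\top\Sigma_A^{-1}y,\qquad \kappa\triangleq k\sqrt{1+\rho/n}.
$$

**Theorem 1.** *There is an algorithm which, given $D$, $A$, $y$ and access to the entries of $L$, returns an exact sample from $\mathrm{GP}(L,D\mid y)$. In expectation, it*

*a) reads $\tilde O(n\cdot\min\{\kappa,n\})$ entries of $L$,*

*b) runs in $\tilde O(n\kappa^2)$ time.*

Here $\tilde O$ hides only powers of $\log n$. There is no dependence on the norm or condition number of $L$, and the algorithm is not told $k$ or $\rho$.

Typically $\kappa=O(k)$. For the prior $\rho=0$, and for data drawn from the model $\mathbb E\rho=|A|\le n$. For unit noise $\rho\le\|y\|^2$, which covers all bounded labels. Each noiseless location adds at most one to $k$. For example, if $D=I$ and the $j$th eigenvalue of $L$ is at most $nj^{-\alpha}$ for a fixed $\alpha>1$, an exact prior sample takes $\tilde O(n^{1+1/\alpha})$ kernel evaluations.

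Part a) is optimal in all three parameters, even among approximate samplers.

**Theorem 2.** *Let $n\ge100$, let $2\le k\le n$ be an integer, let $\rho\ge0$, and put $\kappa=k\sqrt{1+\rho/n}$. Suppose an algorithm samples $\mathrm{GP}(L,I\mid y)$ to total variation error $1/10$ whenever $\operatorname{tr}(L\Sigma^{-1})\le k$ and $y^\top\Sigma_A^{-1}y\le\rho$. Then on some such input it reads $\Omega(n\cdot\min\{\kappa,n\})$ entries in expectation.*

Table 1 compares the methods. To our knowledge, no earlier sampler for general kernels reaches even a small constant total variation error from $\tilde O(nk)$ entries.

| | exact | entries read | first sample | subsequent samples |
|---|---|---|---|---|
| Cholesky factorization | yes | $n^2$ | $n^3$ | $n^2$ |
| Krylov quadrature [PJE+20, SAP22] | no | $n^2$ | $\ge n^2$ | $\ge n^2$ |
| Nyström approximation [MM17] | no | $nk^2/\delta^2$ | $nk^4/\delta^4$ | $nk^2/\delta^2$ |
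| **Theorem 1** | yes | $nk$ | $nk^2$ | $nk^2$ |
| **Theorem 4** | no | $nk$ | $nk^2$ | $nk$ |

*Table 1: Cost of sampling $N(0,I+L)$, with total variation error $\delta$ for the inexact methods. Powers of $\log(n/\delta)$ are suppressed. The third row assumes $k^2/\delta^2\le n$ and is explained in Section 5.*

Our starting point is a Nyström approximation whose error is below the noise level.

**Definition 1.** For $C\subseteq[n]$, the Nyström approximation is $\hat L\triangleq L_{[n],C}L_C^+L_{C,[n]}$ and its residual is $E\triangleq L-\hat L\succeq0$. We call it *$\eta$-accurate* if $C$ contains every noiseless location and $E\preceq\eta D$.

The residual cannot be ignored, and multiplying by it requires every entry. We use a weaker operation.

**Definition 2.** A *noisy product* for a matrix $H$ is a procedure that takes a vector $v$ and returns an exact sample from $N(Hv,I)$.

The proof has three main parts. First, a noisy product for $E$ can be generated from few entries, by converting subsampling error into exactly Gaussian error. Second, noisy products can be composed. Their accumulated noise has a covariance that depends on the unread entries, but additional noise with suitable correlations across the steps turns it into the covariance we want. Third, the remaining error is so small that it can be removed by a correction that is run with probability $O(n^{-3})$.

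**Related work.** The question comes from [DCV19]. Their DPP sampler was improved in [CDV20], and a faster approximate one was given in [ALV22]. For GPs, fast exact samplers are known under special structure, such as stationarity on a grid [DN97]. For general kernels, the closest work we know is that of Stephenson, Allison and Pyzer-Knapp [SAP22]. They prove total variation guarantees for sampling a GP with noise, using random features or full kernel products, at cost at least quadratic in $n$. Sparse variational GPs [BRW19] and pathwise samplers [WBT+20] are cheaper but approximate. Entry lower bounds for kernel ridge regression appear in [YWF19], and our hard instances are of the same clustered type.

We use the Nyström algorithm of [MM17] and the linear Bernoulli factory of [Hub16] as black boxes. Several other ideas are also borrowed.

- The Poisson acceptance test in Lemma 3 is standard in exact simulation [BR05], and was applied to tilted Gaussians in [CCDR26].
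- Our outer iteration is data augmentation [TW87].
- Adjusting injected noise to offset subsampling noise is familiar from stochastic gradient MCMC [AKW12, MW18].
- A rarely executed expensive step is used to obtain perfect samplers in [GLMP24].

## 2 Exact sampling using noisy products

**Notation.** We write $[n]=\{1,\dots,n\}$ with $n\ge2$, use $M_{AB}$ for submatrices and $M_A=M_{AA}$, and denote the spectral norm by $\|\cdot\|$. As usual for exact samplers, we work in real arithmetic with elementary functions and exact uniform and normal draws. We charge $O(s^3)$ for an $s\times s$ eigendecomposition. Rescaling coordinates changes neither $k$ nor $\rho$, so we assume $D_{ii}\in\{0,1\}$. Fix

$$
d\triangleq\lceil3\log_2n\rceil+2,\qquad \varepsilon\triangleq4^{-d}\le n^{-6}/16,\qquad \tau^2\triangleq\frac1{2d^2},\qquad 0<\eta\le\frac1{4d^2}.
$$

Let $\hat L$ be $\eta$-accurate and put $\hat\Sigma\triangleq D+\hat L$, so that $\hat\Sigma\preceq\Sigma\preceq(1+\eta)\hat\Sigma$. Factor $\hat\Sigma=RR^\top$, with

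$$
R\triangleq\begin{pmatrix}\hat\Sigma_A^{1/2}&0\\ \hat\Sigma_{BA}\hat\Sigma_A^{-1/2}&(\hat\Sigma_B-\hat\Sigma_{BA}\hat\Sigma_A^{-1}\hat\Sigma_{AB})^{1/2}\end{pmatrix},\qquad H\triangleq R^{-1}ER^{-\top},\qquad a\triangleq\hat\Sigma_A^{-1/2}y.
$$

Then $0\preceq H\preceq\eta I$ and $\rho\le\|a\|^2\le2\rho$. We can write $x=Rz$ with $z\sim N(0,I+H)$, and $x_A=y$ is equivalent to $z_A=a$.

Let $K\triangleq H(I+H)^{-1}$. The precision matrix of $z$ is $I-K$, so our task is to draw $z_B\sim N(\mu,S)$, where

$$
S\triangleq(I-K_B)^{-1},\qquad \mu\triangleq SK_{BA}\,a. \tag{1}
$$

The algorithm uses a vector $c$ and a matrix $G$, both indexed by $0,\dots,d$. Set $c_0=0$ and $c_j=-(-2\eta)^j$ for $j\ge1$. Let $G^0_{ij}$ equal $1/2$ if $i=j$, equal $-1/4$ if $|i-j|=2$, and equal $0$ otherwise. With $e_0$ the first standard basis vector, put

$$
G\triangleq G^0+\tfrac12(e_0c^\top+ce_0^\top).
$$

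> **Algorithm 1.** Sampling from $\mathrm{GP}(L,D\mid y)$
>
> **input:** $R$, $a$, and a noisy product $\mathrm{Mult}$ for $H$
>
> 1. $z_A\leftarrow a$, $\ z_B\leftarrow0$
> 2. **for** $s=1,\dots,d$, run Lines 3–6:
> 3. draw centered jointly Gaussian $g_0,\dots,g_d\in\mathbb R^n$ with $\operatorname{Cov}(g_i,g_j)=(G-\tau^2I)_{ij}\,I_n$
> 4. $w\leftarrow0$; **for** $j=d,\dots,0$: $\ w\leftarrow c_jz+g_j+\tau\,\mathrm{Mult}\big(w/(2\eta\tau)\big)$
> 5. draw $\zeta\sim N(0,I)$ if $s<d$, and $\zeta\sim N(b,I+\Delta)$ if $s=d$, using (3) and Lemma 2
> 6. $z_B\leftarrow w_B+\zeta/\sqrt2$
> 7. **return** $(Rz)_B$

Line 4 is Horner's rule for $P\triangleq H-H^2+\dots-(-H)^d$, a truncation of the series for $K$. The negative entries of $G$ cancel the unwanted covariance created by the noisy products. Let $T\triangleq H/(2\eta)$, so $\|T\|\le1/2$.

**Lemma 1.** *We have $G\succeq\tau^2I$, so Line 3 is well defined. Given $z$, Lines 3–4 produce*

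$$
w\sim N\big(Pz,\ \tfrac12I+P+\tfrac12T^{2d}\big).
$$

**Proof.** Separating even and odd indices splits $G^0$ into two tridiagonal matrices with diagonals $(-\frac14,\frac12,-\frac14)$. Each has some size $s\le d/2+1$, and its smallest eigenvalue is

$$
\sin^2\frac{\pi}{2(s+1)}\ge\frac1{(s+1)^2}\ge\frac1{d^2}.
$$

Since $c\perp e_0$, we have $\|G-G^0\|=\|c\|/2\le2\eta\le1/(2d^2)$. This proves the first claim.

Each call $\mathrm{Mult}(v)$ returns $Hv+\xi$, where $\xi$ is standard normal conditionally on the past. The vectors $\xi$ are therefore independent of each other and of the $g_j$. Unrolling Line 4 gives

$$
w=\sum_{j=0}^dT^j(c_jz+g_j+\tau\xi_j). \tag{2}
$$

This is Gaussian with mean $\sum_jc_jT^jz=Pz$ and covariance

$$
\sum_{i,j}G_{ij}T^{i+j}=\frac12\sum_{j=0}^dT^{2j}-\frac12\sum_{j=0}^{d-2}T^{2j+2}+P=\frac12I+\frac12T^{2d}+P.\qquad\blacksquare
$$

The next lemma samples a nearly standard Gaussian while almost never computing its parameters.

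**Lemma 2.** *Let a vector $b$ and a symmetric matrix $\Delta$ have dimension at most $n$ and satisfy $\|b\|,\|\Delta\|\le n^{-4}$. One can sample exactly from $N(b,I+\Delta)$ while requesting $b$ and $\Delta$ only with probability $3n^{-3}$. The remaining expected time is $O(n)$.*

**Proof.** Put $\gamma=n^{-4}$, $\theta=3n\gamma$ and $v_0=1-2\gamma$. Let $\pi$ and $\pi_0$ be the densities of $N(b,I+\Delta)$ and $N(0,v_0I)$. Work in an eigenbasis of $I+\Delta$, whose eigenvalues $v_i$ lie in $[1-\gamma,1+\gamma]$. Maximizing in each coordinate gives

$$
\sup\frac{\pi_0}{\pi}=\prod_i\sqrt{\frac{v_i}{v_0}}\exp\Big(\frac{b_i^2}{2(v_i-v_0)}\Big)\le(1+4\gamma)^{n/2}e^{\gamma/2}\le e^\theta .
$$

Hence $\pi\ge(1-\theta)\pi_0$.

With probability $1-\theta$, output a sample from $\pi_0$. Otherwise request $b$ and $\Delta$, and diagonalize $\Delta$. Then repeatedly draw $\zeta\sim\pi$ and accept it with probability $1-(1-\theta)\pi_0(\zeta)/\pi(\zeta)$. The accepted point has density $(\pi-(1-\theta)\pi_0)/\theta$, so the overall output has density $\pi$.

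In the second branch the expected number of trials is $1/\theta$, and each costs $O(n)$ in the eigenbasis. That branch contributes $\theta\cdot O(n^3+n/\theta)=O(n)$ to the expected time. $\blacksquare$

**Theorem 3.** *For any $\eta$-accurate Nyström approximation with $\eta\le1/(4d^2)$, and any $y$ with $\rho\le n^3$, Algorithm 1 returns an exact sample from $\mathrm{GP}(L,D\mid y)$.*

**Proof.** First suppose that Line 5 drew a standard normal in every round. By Lemma 1, after round $s$ we would have $z_B\sim N(\mu_s,S_s)$, where $\mu_0=0$, $S_0=0$ and

$$
\mu_s=P_B\mu_{s-1}+P_{BA}a,\qquad S_s=P_BS_{s-1}P_B+I+P_B+\tfrac12(T^{2d})_B.
$$

The target parameters (1) satisfy

$$
\mu=K_B\mu+K_{BA}a,\qquad S=K_BSK_B+I+K_B.
$$

We have $\|P-K\|\le\eta^{d+1}\le\varepsilon$ and $\|T^{2d}\|\le\varepsilon$. Also $\|P\|,\|K\|\le1/4$, $\|\mu\|\le\|a\|$ and $\|S\|\le2$. Subtracting the two displays gives

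$$
\|\mu_s-\mu\|\le\tfrac14\|\mu_{s-1}-\mu\|+2\varepsilon\|a\|,\qquad \|S_s-S\|\le\tfrac1{16}\|S_{s-1}-S\|+\tfrac52\varepsilon .
$$

Thus $\|\mu_d-\mu\|\le4\varepsilon\|a\|$ and $\|S_d-S\|\le4\varepsilon$. Define

$$
b\triangleq\sqrt2\,(\mu-\mu_d),\qquad \Delta\triangleq2(S-S_d). \tag{3}
$$

These do not depend on the random draws of Algorithm 1. Since $\|a\|^2\le2n^3$, both have norm at most $8\varepsilon n^{3/2}\le n^{-4}$, so Lemma 2 applies.

In the last round $w_B\sim N(\mu_d,S_d-\frac12I)$, and $\zeta/\sqrt2$ is an independent draw from $N(\mu-\mu_d,\frac12I+S-S_d)$. Their sum has law $N(\mu,S)$, as required. $\blacksquare$

When Lemma 2 requests $b$ and $\Delta$, we read all of $L$ and evaluate (3) in $O(dn^3)$ time. In expectation this costs $O(1)$ entries and $O(d)$ time.

The output law does not depend on $\hat L$. As observed for DPPs in [DCV19], it follows that runs sharing the same random preprocessing give independent samples.

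## 3 Noisy products from few entries

It remains to implement $\mathrm{Mult}$ and to find $\hat L$. We first convert unbiased scalar estimates into an exact Gaussian, and then apply the conversion to each row of $E$.

**From unbiased estimates to a Gaussian.** We need the following Bernoulli factory.

**Proposition 1** ([Hub16]). *Let $\Gamma>1$. Given a coin of unknown bias $p\le1/(2\Gamma)$, one can simulate a coin of bias exactly $\Gamma p$ with $O(\Gamma)$ expected flips and operations.*

**Lemma 3.** *Suppose we can draw independent copies of a random variable $X$, and we know numbers $M,V$ with $|X|\le M$ and $\mathbb EX^2\le V$. Then we can sample exactly from $N(\mathbb EX,1)$ with*

$$
O\big((M+V)\log^2(2+M)\big)
$$

*copies in expectation. The expected additional time is of the same order plus $O(1)$.*

The linear dependence on $M$ is essential for us. A bound of $M^2$ would lead to $nk^2$ entries in Theorem 1.

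**Proof.** *Step 1: $O(M+M^2)$ copies suffice.* Write $\nu=\mathbb EX$ and let $\varphi$ be the standard normal density. The case $M=0$ is trivial, so first suppose $0<M\le1$.

Propose $\zeta$ with density proportional to $\varphi(\zeta)e^{M|\zeta|}$. This is $N(M,1)$ conditioned to be positive, times a random sign. Draw $N\sim\mathrm{Poisson}(2M|\zeta|)$ and copies $X_1,\dots,X_N$. Accept with probability

$$
\prod_{l=1}^N\frac{1+\operatorname{sign}(\zeta)X_l/M}{2},
$$

and repeat on rejection. By the Poisson generating function, the acceptance probability given $\zeta$ is $e^{\zeta\nu-M|\zeta|}$. The accepted point therefore has density proportional to $\varphi(\zeta)e^{\zeta\nu}$, so it is $N(\nu,1)$. Each round uses $O(M)$ expected copies and succeeds with probability at least $1/(2e^{M^2/2})>1/4$.

For $M>1$, put $r=\lceil M^2\rceil$. Apply this procedure $r$ times to $X/\sqrt r$, add the outputs, and divide by $\sqrt r$.

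*Step 2: splitting by magnitude.* We may assume $M>1$. Replacing $V$ by $\max\{V,1\}$, we may also assume $V\ge1$. If $M\le2\sqrt V$, Step 1 suffices.

Otherwise let $s_l=2^{l+1}\sqrt V$, and let $q=O(\log(2+M))$ be the least integer with $s_q\ge M$. Write $X$ as a signed sum of $h=2q+1$ pieces:

$$
X=X\mathbf 1_{\{|X|\le s_0\}}+\sum_{l=1}^q(X_l^+-X_l^-),\qquad X_l^\pm\triangleq|X|\,\mathbf 1_{\{s_{l-1}<\pm X\le s_l\}}.
$$

For each piece we independently generate a Gaussian with that piece's mean and variance $1/h$. The corresponding signed sum is $N(\nu,1)$.

For the first piece, scale by $\sqrt h$, apply Step 1 and scale back. This costs $O(hV)$ copies.

For $X_l^\pm$, one copy of $X$ gives a coin of bias

$$
p=\frac{\mathbb EX_l^\pm}{s_l}\le\frac{V}{s_{l-1}s_l}=\frac{2V}{s_l^2}.
$$

Amplify it by $\Gamma=s_l^2/(4V)=4^l$ using Proposition 1, and multiply the resulting bit by $4V/s_l$. This gives a variable $Y\in[0,4V/s_l]$ with mean $\mathbb EX_l^\pm$. Apply Step 1 to $\sqrt h\,Y$ and scale back. By Wald's identity, the expected number of copies of $X$ is

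$$
O\Big(\Gamma\cdot\big(\sqrt h\,V/s_l+hV^2/s_l^2\big)\Big)=O(\sqrt h\,s_l+hV).
$$

Summing over the pieces gives $O(\sqrt h\,M+h^2V)$. $\blacksquare$

**The cost of one product.** Positive semi-definiteness supplies the two bounds that Lemma 3 needs.

**Lemma 4.** *Let $0\preceq E\preceq\eta I$ have known diagonal and trace $t$. For any $u$, we can sample exactly from $N(Eu,I)$ by reading*

$$
O\big(W(u)\log^2(2+t\|u\|)\big)
$$

*entries of $E$ in expectation, where $W(u)\triangleq t\,(\sqrt n\,\|u\|+2\eta\|u\|^2)$. The expected additional time is of the same order plus $O(n)$.*

**Proof.** Assume $t>0$ and $u\ne0$, since otherwise $Eu=0$. Build an alias table for the distribution

$$
p_j\triangleq\frac12\Big(\frac{u_j^2}{\|u\|^2}+\frac{E_{jj}}t\Big)\ \ge\ \frac{|u_j|\sqrt{E_{jj}}}{\|u\|\sqrt t}.
$$

For row $i$, let $X=E_{iJ}u_J/p_J$ with $J\sim p$. Its mean is $(Eu)_i$. Using $|E_{ij}|\le\sqrt{E_{ii}E_{jj}}$ and $E^2\preceq\eta E$, we get

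$$
|X|\le M_i\triangleq\|u\|\sqrt{tE_{ii}},\qquad \mathbb EX^2\le2\|u\|^2\sum_jE_{ij}^2\le V_i\triangleq2\eta\|u\|^2E_{ii}. \tag{4}
$$

Apply Lemma 3 to each row independently. We have $M_i\le t\|u\|$, and the Cauchy–Schwarz inequality gives $\sum_i(M_i+V_i)\le W(u)$. $\blacksquare$

Now write $\hat L=UU^\top$ with $U\in\mathbb R^{n\times m}$ and $m=\max\{1,|C|\}$. To implement $\mathrm{Mult}(v)$, put $u=DR^{-\top}v$. Draw $o\sim N(Eu,I)$ by Lemma 4, draw $\xi'\sim N(0,I_m)$, and return

$$
R^{-1}(Do+U\xi'). \tag{5}
$$

Since $E=DED$, the mean of (5) is $Hv$. Its covariance is $R^{-1}(D+\hat L)R^{-\top}=I$. Moreover $\|u\|\le\|v\|$, because $D\preceq RR^\top$.

An entry of $E$ costs one entry of $L$ and $O(m)$ time. The diagonal blocks of $R$ differ from the identity by rank at most $2m$, and its off-diagonal block has rank at most $m$. So after $O(nm^2)$ setup time, we can apply $R$, $R^{-1}$ and $R^{-\top}$ in $O(nm)$ time.

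**The cost of preprocessing.** We start from a known Nyström algorithm.

**Proposition 2** ([MM17, Theorems 3 and 7]). *Given entry access to a psd $n\times n$ matrix $L'$ and $\lambda>0$, there is an algorithm with the following guarantee, where $s=\tilde O\big(1+\operatorname{tr}(L'(L'+\lambda I)^{-1})\big)$. With probability $1-n^{-4}$, it reads $O(ns)$ entries, takes $O(ns^2)$ time, and returns at most $s$ columns whose Nyström residual has norm at most $\lambda$.*

An undetected failure would destroy exactness, however unlikely it is. We therefore add a cheap test that certifies the norm of the residual. The proof is in Appendix A.

**Lemma 5.** *For $\eta\in(0,1]$, one can compute a Nyström approximation that is $\eta$-accurate with probability one, together with $U$ and the diagonal of $E$. It satisfies $\operatorname{tr}E\le2k$ and $\mathbb E[m^2]=\tilde O(k^2/\eta^2)$. The expected cost is $\tilde O(nk/\eta)$ entries and $\tilde O(nk^2/\eta^2)$ time.*

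We can now combine the pieces.

**Proof of Theorem 1.** Run Lemma 5 with $\eta_0=1/(4d^2)$ and compute $\hat\rho=y^\top\hat\Sigma_A^{-1}y\in[\rho,2\rho]$. If $\hat\rho>n^3$, then $\kappa\ge n/\sqrt2$ and Cholesky factorization meets both bounds. Otherwise run Lemma 5 again with

$$
\eta=\eta_0\big/\sqrt{1+\hat\rho/n},
$$

and then run Algorithm 1 using (5). The output is exact by Theorem 3. Since $k/\eta=\tilde O(\kappa)$, the preprocessing is within the claimed bounds.

Condition on the preprocessing. By the proof of Theorem 3, $\mathbb E\|z\|^2=O(n+\rho)$ at the start of each round. Since $|c_j|\le2\eta$ and $\eta^2\rho\le n$, we get $\mathbb E\|c_jz\|^2=O(n)$. Also $g_j+\tau\xi_j\sim N(0,\frac12I)$ and $\|T\|\le\frac12$. Expanding as in (2), every intermediate $w$ in Line 4 is thus a Gaussian vector with $\mathbb E\|w\|^2=O(n)$, and hence $\mathbb E\|w\|^4=O(n^2)$.

The corresponding input to Lemma 4 has $\|u\|\le\|w\|/(2\eta\tau)$. As $t\le2k$,

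$$
W(u)=\tilde O(k/\eta)\cdot(n+\|w\|^2),\qquad\text{so}\qquad \big(\mathbb E\,W(u)^2\big)^{1/2}=\tilde O(n\kappa). \tag{6}
$$

The quantities $t$, $1/\eta$ and $1/\tau$ are polynomially bounded in $n$, so $\mathbb E\log^4(2+t\|u\|)=O(\log^4n)$. By Cauchy–Schwarz, each of the $d(d+1)$ noisy products reads $\tilde O(n\kappa)$ entries in expectation.

Each entry costs $O(m)$ time and $\mathbb Em=\tilde O(\kappa)$, which proves b). Storing the entries already read caps their number at $n^2$, which proves a). $\blacksquare$

**Discussion.** Up to logarithms, the number of entries is sublinear in $n^2$ whenever $\kappa\ll n$. The running time is sublinear when $\kappa\ll\sqrt n$. It equals the usual cost of forming a Nyström approximation of rank $\kappa$, and we do not claim that it is optimal. The logarithmic factors have not been optimized, and the algorithm has not been tested numerically.

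## 4 Reducing the cost of subsequent samples

The extra factor of $\kappa$ in the sampling time comes from subtracting $\hat L_{ij}$ separately for each entry. If a small error is acceptable, it can be removed by reading entries in groups.

**Theorem 4.** *Let $\delta\in(0,1/2)$. After the preprocessing of Theorem 1, each further sample from $\mathrm{GP}(L,D\mid y)$ can be drawn to total variation error $\delta$ in $\tilde O(n\kappa\log(1/\delta))$ expected time.*

**Proof.** If Cholesky factorization was used, a sample costs $O(n^2)=O(n\kappa)$. Otherwise we replace Lemma 4 by the following procedure, keeping its notation. Put $\delta'=\delta/(n^2d(d+1))$ and $\ell=\ln(2n^2/\delta')$.

Split each index $j$ into $n_j=\lceil np_j\rceil$ copies of weight $u_j/n_j$. There are at most $2n$ copies in all. For each power of two $r\le n$, assign the copies independently and uniformly to $r$ groups. Let $u^{(g)}$ be the vector of weights in group $g$, so that $\sum_gu^{(g)}=u$. Compute all the vectors $U^\top u^{(g)}$, in $O(nm\log n)$ total time. Then

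$$
X_{i,g}\triangleq r\,(Eu^{(g)})_i=r\big(Lu^{(g)}-UU^\top u^{(g)}\big)_i
$$

can be evaluated in $O(|g|+m)$ time. Its average over $g$ is exactly $(Eu)_i$.

Over the random assignment, $X_{i,g}-(Eu)_i$ is a sum of independent centered terms. By (4), they are bounded by $rM_i/n$ and have total variance at most $rV_i/n$. Bernstein's inequality gives

$$
\Pr\big(|X_{i,g}-(Eu)_i|>\tfrac12\big)\le2\exp\Big(-\frac n{8r(M_i+V_i)}\Big).
$$

For row $i$, use the largest power of two $r\le n$ with $8r\ell(M_i+V_i)\le n$. If there is none, use $r=1$, for which the deviation is zero. By a union bound, with probability $1-\delta'$ all deviations are at most $\frac12$, for all rows and all their groups.

For each row $i$, pick a uniformly random group $g_0$. Apply Lemma 3 with $M=V=1$ to $X_{i,g}-X_{i,g_0}$ clipped to $[-1,1]$, where $g$ is uniform. Add $X_{i,g_0}$ to the result. For every assignment in the good event, no clipping occurs and the resulting vector is exactly $N(Eu,I)$.

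Row $i$ evaluates $O(1)$ groups in expectation, of mean size $O(1+\ell(M_i+V_i))$. One product therefore takes $O(nm\log n+\ell\,W(u))$ expected time. It also takes $\tilde O(n^2)$ expected time regardless of $u$.

The modified algorithm can be coupled with the exact one except with probability $d(d+1)\delta'=\delta/n^2$. While they agree, (6) bounds the cost. The contribution of the remaining event is $\tilde O(1)$. $\blacksquare$

## 5 Lower bounds

Both hard instances for Theorem 2 have the following form. Draw labels $\sigma_1,\dots,\sigma_n$ independently and uniformly from $[q]$, and set $L_{ij}=\beta\mathbf 1_{\{\sigma_i=\sigma_j\}}$. Let $L^{(i)}$ be the matrix obtained by giving $i$ a new label of its own. Fix $A$ and $y$, and write $\Pr_L$ for probability under $\mathrm{GP}(L,I\mid y)$.

**Lemma 6.** *Suppose that for each $i\in B$ there is an event $F_i$ with*

$$
\mathbb E_\sigma\big[\Pr\nolimits_L(F_i)-\Pr\nolimits_{L^{(i)}}(F_i)\big]\ge3/5.
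$$

*Then a sampler with error at most $1/10$ on all these matrices reads at least $|B|q/50$ entries of $L$ on average.*

**Proof.** Run the sampler on $L$ and on $L^{(i)}$ with the same internal randomness. Call a query an *$i$-query* if it is off the diagonal and in row or column $i$. The runs agree until an $i$-query to $L$ returns a nonzero value. This must happen with probability at least $\frac35-\frac2{10}=\frac25$.

The run on $L^{(i)}$ and the other labels are jointly independent of $\sigma_i$. So the probability that one of its first $\lfloor q/5\rfloor$ $i$-queries is nonzero in $L$ is at most $\frac15$. Hence, with probability at least $\frac15$, the run on $L$ makes more than $q/5$ $i$-queries. Sum over $i\in B$, noting that each query is counted at most twice. $\blacksquare$

**Proof of Theorem 2.** Put $h=\sqrt{\rho/n}$.

*Case $h<100$.* Take $A=\emptyset$ and $q=k-1$. All the matrices have rank at most $k$, so they are admissible. Let $F_i$ be the event that $|x_i-x_j|\le\beta^{1/4}$ for some $j\ne i$.

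The difference $x_i-x_j$ has variance $2$ for equal labels and $2+2\beta$ otherwise. As $\beta\to\infty$, we therefore have $\Pr_{L^{(i)}}(F_i)\to0$, while $\Pr_L(F_i)\to1$ whenever another index shares the label of $i$. That happens with probability $1-(1-1/q)^{n-1}\ge1-1/e>3/5$. For large $\beta$, Lemma 6 gives $n(k-1)/50=\Omega(n\kappa)$.

*Case $h\ge100$.* Take

$$
|A|=\lceil n/2\rceil,\qquad y=h\mathbf 1,\qquad \beta=k/n,\qquad q=\lfloor\min\{n,kh\}/100\rfloor.
$$

The inputs are admissible, since all the matrices have trace $k$ and $\|y\|^2\le\rho$.

For $i\in B$, let $N$ be the number of training points that share its label. It is binomial with mean at least $n/(2q)\ge50$. By Chebyshev's inequality, with probability at least $0.92$ we have $\beta N\ge k/(4q)\ge25/h$. In that case the posterior mean of $x_i$ under $L$ is

$$
\frac{h\beta N}{1+\beta N}\ge20.
$$

Under $L^{(i)}$ the mean is $0$, and in both cases the variance is at most $2$. For $F_i=\{x_i>10\}$, the gap in Lemma 6 is at least $0.92\cdot0.98-0.02>3/5$. This gives $\Omega(nq)=\Omega(n\min\{n,\kappa\})$. $\blacksquare$

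Finally, a fixed low-rank approximation cannot match these bounds, even with an arbitrary diagonal correction. The proof is in Appendix A.

**Proposition 3.** *For integers $1\le k\le m\le n/4$, there is a psd matrix $L$ of effective dimension at most $k$ with the following property. Every centered Gaussian whose covariance is diagonal plus rank at most $m$ has total variation distance at least $\min\{1,k/\sqrt m\}/800$ from $N(0,I+L)$.*

Error $\delta<1/800$ thus requires rank $\Omega(\min\{n,k^2/\delta^2\})$. Conversely, Lemma 5 with $\eta=\delta^2/k$ gives rank $\tilde O(k^2/\delta^2)$ and $\|E\|_F^2\le\eta\operatorname{tr}E\le2\delta^2$. By (7) below, the error is then $O(\delta)$. This is the third row of Table 1.

## A Omitted proofs

**Lemma 5 (restated).** *For $\eta\in(0,1]$, one can compute a Nyström approximation that is $\eta$-accurate with probability one, together with $U$ and the diagonal of $E$. It satisfies $\operatorname{tr}E\le2k$ and $\mathbb E[m^2]=\tilde O(k^2/\eta^2)$. The expected cost is $\tilde O(nk/\eta)$ entries and $\tilde O(nk^2/\eta^2)$ time.*

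**Proof.** *Noiseless locations.* Let $Z=\{i:D_{ii}=0\}$, and let $L'$ be the Nyström residual of $L$ on $Z$. The matrix $L_Z=\Sigma_Z$ is invertible, and block inversion gives

$$
\operatorname{tr}(L\Sigma^{-1})=n-\operatorname{tr}(D\Sigma^{-1})=|Z|+\operatorname{tr}\big(L'(I+L')^{-1}\big).
$$

In particular $|Z|\le k$. After reading the columns in $Z$ and spending $O(nk^2)$ time, an entry of $L'$ costs one entry of $L$ and $O(k)$ time.

*A candidate.* Apply Proposition 2 to $L'$ with $\lambda=\eta/12$. Since $\operatorname{tr}(L'(L'+\lambda I)^{-1})\le k/\lambda$, we have $s=\tilde O(k/\eta)$. If the call exceeds $n^3$ operations, stop it and take all columns. On the success event this happens only when $n=\tilde O(k/\eta)$, and then taking all columns is within the claimed bounds.

Let $C$ be the union of $Z$ and the returned columns. The residual $E$ of $L$ on $C$ equals the residual of $L'$ on the returned columns. Compute $U$, the diagonal of $E$, and $t=\operatorname{tr}E$. Because $E\preceq L'$, whenever $\|E\|\le1$ we have

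$$
t\le\sum_i\min\{\lambda_i(L'),1\}\le2k.
$$

*A certificate.* If $t=0$, accept. Otherwise, for the analysis, write $E$ as the Gram matrix of vectors $f_1,\dots,f_n\in\mathbb R^n$. Replace each $f_j$ by $n_j=\lceil nE_{jj}/t\rceil$ copies of $f_j/\sqrt{n_j}$. There are at most $2n$ copies, each of squared norm at most $t/n$. Assign them independently and uniformly to

$$
r=\max\big\{1,\ \min\{n,\lfloor\lambda n/(t\ln n)\rfloor\}\big\}
$$

groups. The Gram matrix $E^{(g)}$ of group $g$ has entries $E_{ij}/\sqrt{n_in_j}$, so we can compute it. For every assignment, the triangle inequality gives

$$
\|E\|=\Big\|\sum_jf_jf_j^\top\Big\|\le\sum_g\|E^{(g)}\|.
$$

Accept if the right side is at most $\eta$. Since $E$ vanishes on $Z$, an accepted approximation is always $\eta$-accurate.

Try up to $\lceil2\log_2n\rceil$ independent assignments. If none is accepted, take $C=[n]$, for which $E=0$.

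*Cost.* Suppose that Proposition 2 succeeded, so $\|E\|\le\lambda$ and $t\le2k$. If $r=1$, the certificate equals $\|E\|$ and is accepted.

For $r>1$ we use the matrix Chernoff bound [Tro15, Theorem 5.1.1]. It states that independent psd $n\times n$ matrices $Y_c$ of norm at most $\beta$ satisfy $\mathbb E\|\sum_cY_c\|\le(e-1)\|\sum_c\mathbb EY_c\|+\beta\ln n$. Applied to each group, it gives

$$
\mathbb E\sum_g\|E^{(g)}\|\le(e-1)\|E\|+\frac{rt\ln n}n\le3\lambda=\frac\eta4.
$$

By Markov's inequality, each assignment is accepted with probability at least $3/4$. All of them fail with probability at most $n^{-4}$.

The group sizes are binomial with mean at most $2n/r=\tilde O(k/\eta)$. One test therefore takes $\tilde O(nk/\eta)$ entries and $\tilde O(nk^2/\eta^2)$ time in expectation.

The failure events have total probability at most $2n^{-4}$. On them the cost is $\tilde O(n^3)$ and $m\le n$, so they do not affect the stated expectations. $\blacksquare$

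**Proof of Proposition 3.** We use the following result of [DMR18, Theorem 1.1]. For positive definite $\Sigma,\Sigma'$ and $\Phi=\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F$,

$$
\tfrac1{100}\min\{1,\Phi\}\ \le\ d_{\rm TV}\big(N(0,\Sigma),N(0,\Sigma')\big)\ \le\ \tfrac32\min\{1,\Phi\}. \tag{7}
$$

Let $L$ consist of $2m$ diagonal blocks of size $2\times2$ with all entries $k/(4m)$, padded with zeros. Then $\operatorname{tr}L=k$, and $\Sigma=I+L$ has norm at most $2$.

For any diagonal $\Lambda$, each of these blocks of $\Sigma-\Lambda$ has an off-diagonal entry $k/(4m)$. So $\Sigma-\Lambda$ has at least $2m$ singular values of at least that size. If $\Sigma'-\Lambda$ has rank at most $m$, the Eckart–Young theorem gives $\|\Sigma-\Sigma'\|_F\ge k/(4\sqrt m)$, and hence $\Phi\ge k/(8\sqrt m)$.

For nonsingular $\Sigma'$ the claim follows from (7). For singular $\Sigma'$ the distance is $1$. $\blacksquare$
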